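# Lower Bounds for Linear Descriptions of Multiplier Rules in Quasidifferentiable Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao's multiplier rules use the Demyanov and Rubinov differences of convex compact sets. For signed sums of $m$ positive parts of linear functions on $\mathbb{R}^n$, worst-case lower bounds are proved on the number of linear inequalities, with auxiliary variables, needed to describe or replace these sets. Both differences can require $2^{\Omega(m/\log m)}$ inequalities, while $2^m$ always suffice. In an example with $m=O(n^{5/2})$, every necessary condition that is at least as sharp as Gao's, and is written as a linear system in the objective vector, requires $2^{\Omega(n^{1/12})}$ inequalities. The best dilation factor that outer estimates of polynomial size can guarantee is $\sqrt n$, up to a factor $O(\log^3 n)$.

## 1. Introduction

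Quasidifferential calculus [6] represents a directional derivative by a pair of convex compact sets. Several multiplier rules for equality constraints merge this pair into one set. Yin and Zhang [24] took the Minkowski sum of the subdifferential and the superdifferential. Gao [9, 10] obtained sharper rules from the Demyanov difference and from the difference of Rubinov and Akhundov [21]. He also gave formulae for both differences of two polytopes [10, (5.3), (5.4)], in order to verify the rules for smooth compositions of max-type functions. Other sharp conditions are due to Ioffe [12] and Dolgopolik [7].

For these compositions, the Minkowski sum has a short linear description, whereas Gao's formulae may list exponentially many points. We ask whether his rules can be improved so as to be both sharp and short. The answer is negative already for the functions

$$\varphi(y)=\sum_{i=1}^m\varepsilon_i(a_i^Ty)_+,\qquad \varepsilon_i\in\{-1,1\},\quad a_i\in\mathbb{R}^n\setminus\{0\}, \tag{1.1}$$

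where $s_+=\max\{0,s\}$. The size of a description is its number of linear inequalities; equations and auxiliary variables are free. We prove three worst-case bounds.

(a) Every necessary condition at least as sharp as Gao's, written as one linear system in the objective vector, can require size $2^{\Omega(n^{1/12})}$ with $m=O(n^{5/2})$ (Theorem 3.1).

(b) The two differences themselves can require size $2^{\Omega(m/\log m)}$, which is close to the size $2^m$ given by Gao's formulae (Theorem 4.1).

(c) The Demyanov difference always has an outer estimate of size $O(n)$ within the dilation factor $2\sqrt n$. For fixed $\epsilon\in(0,1/2]$ and large $n$, the factor $n^{1/2-\epsilon}$ can require size $2^{n^{\epsilon/3}}$, with $m$ polynomial in $n$ (Theorem 4.2).

Tian and So [22] proved that testing Clarke stationarity of a difference of convex piecewise affine functions is NP-hard. Our bounds use no complexity hypothesis, and (a) also covers conditions that are easy to test by other means.

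The results closest to (a) are those of Black, Hertrich, Kober and Loho [3] and of Kolman, Koreček and Tiwary [16]. They give polytopes with $U=K+V$, where $U$ and $V$ have short descriptions and $K$ does not. In that situation the Demyanov difference is $K$. This cannot happen in the class (1.1), as explained at the end of Sec. 3.

Concerning (c), Litvak, Rudelson and Tomczak-Jaegermann [17] established a $\sqrt n$ barrier, up to logarithms, for general symmetric convex bodies by a probabilistic construction. Polynomial approximation gaps for the nonsymmetric correlation polytope were proved in [4, 5]. In (c) the hard set is centrally symmetric and is the Demyanov difference of two sums of polynomially many segments. The bound (b) is a reduction to a theorem of Göös, Jain and Watson [11].

Sec. 2 collects definitions and known tools. Sharper conditions are treated in Sec. 3 and outer estimates in Sec. 4. Sec. 5 discusses the scope of the results.

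## 2. Preliminaries

Logarithms are to base 2, $|\cdot|$ is the Euclidean norm, and $P_U$ is the support function of $U$. In writing functions of the form (1.1), we absorb positive coefficients into the $a_i$ and omit zero terms.

Given (1.1), put

$$U=\sum_{\varepsilon_i=1}[0,a_i],\qquad V=\sum_{\varepsilon_i=-1}[0,a_i].$$

Then $\varphi=P_U-P_V$, so $[U,-V]$ is a quasidifferential of $\varphi$ at $0$. Let $G_x(U)$ and $G_x(V)$ be the max-faces generated by $x$. The set $\Gamma(x)=G_x(U)-G_x(V)$ consists of the vectors

$$\sum_{i=1}^m\varepsilon_i\theta_ia_i,\qquad
\theta_i=1\text{ if }a_i^Tx>0,\quad \theta_i=0\text{ if }a_i^Tx<0,\quad \theta_i\in[0,1]\text{ otherwise}. \tag{2.1}$$

We call the $\theta_i$ weights. Every $u\in\Gamma(x)$ satisfies $u^Tx=\varphi(x)$. A point $x$ is called regular if $a_i^Tx\ne0$ for all $i$; then $\Gamma(x)=\{\nabla\varphi(x)\}$.

The Demyanov and Rubinov differences of $U$ and $V$ are the polytopes

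$$D=\operatorname{co}\{\nabla\varphi(x)\mid x\text{ regular}\},\qquad R=\operatorname{co}\bigcup_{x\neq0}\Gamma(x).$$

The set $D$ is also the Clarke generalized gradient of $\varphi$ at $0$. Both sets are centrally symmetric, because $\Gamma(-x)=\sum_i\varepsilon_ia_i-\Gamma(x)$. Put

$$F=\{c\mid \varphi(y)\ge c^Ty\ \text{ for all }y\in\mathbb{R}^n\}.$$

Since $\varphi\le P_D$ at regular points, and hence everywhere,

$$F\subset D\subset R\subset U-V.$$

We write $D(\varphi)$ and $R(\varphi)$ when several functions occur.

For $c\in\mathbb{R}^n$, consider the problem

$$(\mathrm{P}_c)\qquad \text{minimize } \tau-c^Ty\quad\text{subject to } \varphi(y)-\tau=0 .$$

The origin is a minimizer if and only if $c\in F$. At the origin, the rules of [10, Theorems 3.1 and 3.2] read

$$0\in\lambda(-c,1)+\mu\,(D\times\{-1\}),\qquad \lambda\ge0,\quad(\lambda,\mu)\ne0,$$

which means $c\in D$. The rule of [24] means $c\in U-V$. In general, a necessary optimality condition holds at the origin for a set $Q\supset F$ of vectors $c$. It is at least as sharp as Gao's on these problems exactly when $Q\subset D$.

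The extension complexity $\operatorname{xc}(Q)$ is the least number of inequalities in a finite system of linear equations and inequalities whose solution set projects onto $Q$. It is infinite if there is no such system. It does not increase on passing to a face or an affine image. The sets $D$ and $R$ are convex hulls of at most $2^m$ points, so

$$\operatorname{xc}(D)\le 2^m,\qquad \operatorname{xc}(R)\le2^m,\qquad\text{whereas}\quad \operatorname{xc}(U-V)\le2m. \tag{2.2}$$

**Proposition 2.1** [23], see also [11, Fact 2]. *Let $\Omega_1,\Omega_2$ be finite sets. Let $\ell_w$, $w\in\Omega_1$, be affine functions that are nonnegative on $Q$, and let $c_p\in Q$, $p\in\Omega_2$. If $N=\operatorname{xc}(Q)+1$ is finite, there are nonnegative functions $\alpha_\nu,\beta_\nu$ such that*

$$S(w,p):=\ell_w(c_p)=\sum_{\nu=1}^N\alpha_\nu(w)\beta_\nu(p). \tag{2.3}$$

Below, finite sets carry the uniform distribution, $\mathbb{E}$ is the expectation, and $\|Z\|_r=(\mathbb{E}|Z|^r)^{1/r}$.

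**Proposition 2.2** (Bonami's inequality) [19, Th. 9.21]. *If $Z$ is a polynomial of degree at most $d$ in independent uniform signs and $r\ge2$, then $\|Z\|_r\le(r-1)^{d/2}\|Z\|_2$.*

**Proposition 2.3** [11]. *There is an infinite family of graphs of bounded degree in which the graph with $k$ vertices has an independent set polytope of extension complexity $2^{\Omega(k/\log k)}$.*

**Proposition 2.4** [15, 2]. *For a convex compact set $K=-K\subset\mathbb{R}^n$, there is a centered ellipsoid $K_0$ in the linear hull of $K$ with $K_0\subset K\subset\sqrt nK_0$. For each such ellipsoid, there is a polytope of extension complexity $O(n)$ between $K_0$ and $2K_0$.*

A function $\alpha$ with values in $[0,2^r]$ and mean 1 is called a $2^r$-density. For $r\ge1$, Jensen's inequality gives

$$|\mathbb{E}[\alpha Z]|\le(\mathbb{E}[\alpha|Z|^r])^{1/r}\le2\|Z\|_r. \tag{2.4}$$

The next lemma is a form of Fiorini's hyperplane separation bound, see [20].

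**Lemma 2.1.** *Let $S$ have the form (2.3), with $S\le\Lambda$ and $\Lambda>0$. Let $\delta,\Theta\ge0$, and let $T\le\Theta$ be a function on $\Omega_1\times\Omega_2$ such that $\mathbb{E}[\alpha(w)\beta(p)T(w,p)]\le\delta$ for all $2^r$-densities $\alpha,\beta$. Then*

$$\mathbb{E}[ST]\le\Lambda(\delta+\Theta N2^{-r}).$$

*Proof.* Put $\pi_\nu=\mathbb{E}\alpha_\nu\,\mathbb{E}\beta_\nu$, so that $\sum_\nu\pi_\nu\le\Lambda$. Suppose that $\pi_\nu\ge\Lambda2^{-r}$. The maxima of $\alpha_\nu/\mathbb{E}\alpha_\nu$ and $\beta_\nu/\mathbb{E}\beta_\nu$ are at least 1, and their product is at most $\Lambda/\pi_\nu\le2^r$. Both functions are therefore $2^r$-densities, and $\mathbb{E}[\alpha_\nu\beta_\nu T]\le\pi_\nu\delta$. For any other $\nu$, this expectation is at most $\pi_\nu\Theta\le\Lambda\Theta2^{-r}$. It remains to sum over $\nu$. ■

## 3. Sharper Optimality Conditions

Here we show that one function defeats all sets between $F$ and $R$ at once. The function approximates a convex quartic polynomial on a cone, and a penalty controls what happens outside the cone. The use of hypercontractivity against polyhedral descriptions of spectral sets follows an idea of Fawzi [8].

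**Theorem 3.1.** *For every sufficiently large $k$, there is a function (1.1) with $n=k^2+1$ and $m=O(k^5)$ such that every set $Q$ with $F\subset Q\subset R$ satisfies*

$$\operatorname{xc}(Q)+1\ge\frac{2^{k^{1/6}/25}}{24\,k^{7/4}}.$$

*Proof.* The variables are $t\in\mathbb{R}$ and a $k\times k$ matrix $Y$. We use the entrywise inner product, and $\|Y\|_\infty$ is the largest absolute value of an entry.

*Step 1: the function.* The polynomial

$$f(Y)=\operatorname{tr}\big((YY^T)^2\big)=\sum_{i,i',j,j'}Y_{ij}Y_{i'j}Y_{i'j'}Y_{ij'}$$

is the fourth power of the Schatten 4-norm. Hence it is convex and nonnegative, and $\nabla f(Y)=4YY^TY$. The identity

$$384\,y_1y_2y_3y_4=\sum_{e\in\{-1,1\}^4}e_1e_2e_3e_4(e_1y_1+\dots+e_4y_4)^4$$

gives

$$f(Y)=\sum_{l=1}^{16k^4}\omega_l\langle B_l,Y\rangle^4,\qquad \omega_l=\pm\tfrac1{384},$$

where the absolute values of the entries of each $B_l$ sum to at most 4.

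Let $M$ be a positive integer. Choose $d_j>0$ so that the convex function

$$\gamma(s)=\sum_{j=0}^{8M-1}d_j\big[(s-j/M)_++(-s-j/M)_+\big]$$

interpolates $s^4$ at the points $j/M$, $|j|\le8M$. For $|s|\le8$ and $g\in\partial\gamma(s)$, both $|\gamma(s)-s^4|$ and $|g-4s^3|$ are $O(1/M)$, with absolute constants. Define

$$\varphi_0(t,Y)=\sum_{l,j}\omega_ld_j\big[(\langle B_l,Y\rangle-jt/M)_++(-\langle B_l,Y\rangle-jt/M)_+\big],$$

and let $\Gamma_0$ be the corresponding mapping (2.1).

Suppose that $\|Y\|_\infty\le 2$, $\|W\|_\infty\le2$ and $u\in\Gamma_0(1,Y)$. With $s_l=\langle B_l,Y\rangle\in[-8,8]$ and suitable $g_l\in\partial\gamma(s_l)$,

$$u^T(1,W)=\sum_l\omega_l\big[\gamma(s_l)+g_l\langle B_l,W-Y\rangle\big].$$

Replacing $\gamma(s_l)$ by $s_l^4$ and $g_l$ by $4s_l^3$ causes an error $O(k^4/M)$. We can thus fix $M=O(k)$ so that, for all such $Y,W,u$,

$$\big|u^T(1,W)-f(Y)-\langle\nabla f(Y),W-Y\rangle\big|\le k^3. \tag{3.1}$$

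Taking $W=Y$ gives

$$|\varphi_0(1,Y)-f(Y)|\le k^3\quad\text{for }\|Y\|_\infty\le2. \tag{3.2}$$

Let $\sigma$ be the sum of the $\ell_1$-norms of the vectors $a_i$ of $\varphi_0$. Put $L=\sigma+4k^3$ and

$$\varphi(t,Y)=\varphi_0(t,Y)+L\sum_{i,j}\big[(Y_{ij}-2t)_++(-Y_{ij}-2t)_+\big].$$

This function has $O(k^5)$ terms. We call the added terms penalty terms.

*Step 2: inequalities valid on $R$.* We claim that

$$u^T(1,W)\le f(W)+k^3\quad\text{for } u\in R,\ \|W\|_\infty\le1. \tag{3.3}$$

It suffices to consider $u\in\Gamma(t,Y)$ with $(t,Y)\ne0$. A penalty term of weight $\theta$ contributes $L\theta(\pm W_{ij}-2)\le-L\theta$ to the left side.

If $\|Y\|_\infty\le2t$, then $t>0$ and we may take $t=1$. In this case (3.3) follows from (3.1) and the convexity of $f$. If $\|Y\|_\infty>2t$, then some penalty term has weight 1, so $u^T(1,W)\le\sigma-L\le0$.

*Step 3: points of $F$.* For $\xi,\eta\in\{-1,1\}^k$, we claim that

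$$c_{\xi\eta}=(-4k^3,\ 4k^{5/4}\xi\eta^T)\in F.$$

At the matrix $k^{-1/4}\xi\eta^T$, the value of $f$ is $k^3$ and its gradient is $4k^{5/4}\xi\eta^T$. Convexity gives

$$f(Y)\ge4k^{5/4}\xi^TY\eta-3k^3 .$$

By (3.2) and homogeneity, $\varphi_0(t,Y)-c_{\xi\eta}^T(t,Y)\ge0$ whenever $\|Y\|_\infty\le2t$.

Now let $t<t'=\|Y\|_\infty/2$. The last difference is nonnegative at $(t',Y)$ and is $L$-Lipschitzian in $t$. It is therefore at least $-L(t'-t)$ at $(t,Y)$. The penalty terms at $(t,Y)$ sum to at least $2L(t'-t)$, which proves the claim.

*Step 4: the lower bound.* Let $W$ be uniform on $\{-1,1\}^{k\times k}$. A monomial of $f(W)$ has mean 1 if $i=i'$ or $j=j'$, and mean 0 otherwise. Thus $\mathbb{E}f(W)\le2k^3$. Call $W$ good if $f(W)\le4k^3$. At least half of the matrices are good.

For good $W$, put

$$\ell_W(u)=\frac{8k^3-u^T(1,W)}{4k^{5/4}},$$

and put $\ell_W=0$ otherwise. These functions are nonnegative on $Q$ by (3.3), and $c_{\xi\eta}\in Q$. We may assume that $N=\operatorname{xc}(Q)+1$ is finite. Then Proposition 2.1 applies to $S=\ell_W(c_{\xi\eta})$, and

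$$S=3k^{7/4}-\xi^TW\eta\quad\text{for good }W.$$

Since $S\ge0$ also when $\xi$ is replaced by $-\xi$, we have $S\le6k^{7/4}$. Take $T=-\xi^TW\eta\le k^2$. For fixed $W$, the variable $T$ has mean 0 and variance $k^2$, so $\mathbb{E}[ST]\ge k^2/2$.

Let $r=k^{1/6}/25\ge2$, and let $\alpha(W)$ and $\beta(\xi,\eta)$ be $2^r$-densities. Put $A=\mathbb{E}[\alpha W]$ and $A'=\mathbb{E}[\beta\,\xi\eta^T]$. By (2.4) and Proposition 2.2,

$$|A|^2=\mathbb{E}[\alpha\langle A,W\rangle]\le2\sqrt r\,|A|,\qquad
|A'|^2=\mathbb{E}[\beta\,\xi^TA'\eta]\le2r|A'|.$$

Hence $\mathbb{E}[\alpha\beta T]=-\langle A,A'\rangle\le4r^{3/2}\le k^{1/4}/24$. Lemma 2.1 now gives

$$\frac{k^2}{2}\le6k^{7/4}\Big(\frac{k^{1/4}}{24}+k^2N2^{-r}\Big),$$

which is the asserted bound. ■

Theorem 3.1 proves statement (a) of the introduction. It also covers every convex compact set $Q\subset R$ with $P_Q\ge\varphi$, since such a set contains $F$. These sets are upper convexificators in the sense of [14]. Thus choosing a smaller convexificator does not, in general, give a rule of polynomial size.

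Nonconvexity of $\varphi$ is essential. Suppose that a function (1.1) is convex, and merge the terms that have the same kink hyperplane. What remains is a linear function plus at most $m$ positive parts with nonnegative coefficients. Then $F=D$ is a sum of a point and at most $m$ segments, and $\operatorname{xc}(D)\le2m$. This is why the examples of [3, 16], in which $P_U-P_V$ is convex, lie outside our class.

## 4. Outer Estimates of the Demyanov Difference

We turn to sets that contain $D$. The first theorem shows that the exponential bounds in (2.2) are nearly attained.

**Theorem 4.1.** *For infinitely many $m$, there is a function (1.1) with $m$ terms such that every set $Q$ with $D\subset Q\subset R$ has $\operatorname{xc}(Q)\ge2^{\Omega(m/\log m)}$.*

*Proof.* Take a graph from Proposition 2.3, with vertices $1,\dots,k$ and edge set $\mathcal{E}$. Define

$$\begin{aligned}
\varphi(t,x)={}&\sum_{i}\big[(t-x_i)_+-(t-x_i/3)_++(t-x_i/4)_+\big]
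+\sum_{ij\in\mathcal{E}}\Big(t-\frac{x_i+x_j}{5}\Big)_+\\
&+2k\sum_i\big[(t-x_i/5)_++(t+x_i/5)_+\big].
\end{aligned}$$

Here $m=5k+|\mathcal{E}|=O(k)$. Put $h=k+|\mathcal{E}|+4k^2$. Let $u\in\Gamma(t,x)$ with $(t,x)\neq0$, and let $u_0$ be its $t$-coordinate. Denote the three weights in the $i$-th bracket of the first sum by $\theta_i,\theta_i',\theta_i''$.

If $\|x\|_\infty>5t$, one weight in the last sum vanishes. Then $u_0\le2k+|\mathcal{E}|+4k^2-2k<h$.

Otherwise we may take $t=1$. In this case $\theta_i-\theta_i'+\theta_i''\le1$. Equality holds only for the triples $(1,1,1)$ and $(0,0,1)$, and the second triple requires $x_i\ge3$. Consequently $u_0\le h$.

Suppose that $u_0=h$. Then every triple is one of these two, and all other weights are 1. The set $I$ of indices with triple $(0,0,1)$ is independent, since an edge with $x_i+x_j\ge6$ has weight 0. Moreover,

$$u=u^*+\tfrac23(0,\mathbf{1}_I),$$

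where $\mathbf{1}_I$ is the incidence vector of $I$ and $u^*$ does not depend on $I$. Conversely, for every independent set $I$, this vector is the gradient at the regular point $(1,\frac72\mathbf{1}_I)$.

So $D$ and $R$ have the same face $u_0=h$, and it is a homothetic copy of the independent set polytope. It is also a face of every polyhedron between them. Proposition 2.3 finishes the proof. ■

Next we allow the estimate to exceed even $R$ by a large factor. Two lemmas are needed. The first brings the Rubinov difference close to the Demyanov difference.

**Lemma 4.1.** *Let $\varphi_0$ be a function (1.1) with $m_0$ terms, let $\sigma=\sum_i|a_i|$, and let $J>n$ be an integer. There is a function $\varphi$ of the form (1.1) with $Jm_0$ terms such that $D(\varphi_0)\subset D(\varphi)$ and every point of $R(\varphi)$ is within distance $2n\sigma/J$ of $D(\varphi_0)$.*

*Proof.* Consider the affine space of tuples $(A_1,\dots,A_J)$ of $n\times n$ matrices whose average is the identity. For distinct $h_1,\dots,h_n$ and arbitrary $i_1,\dots,i_n$, the polynomial

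$$\det(A_{h_1}^Ta_{i_1},\dots,A_{h_n}^Ta_{i_n})$$

is not identically zero on this space, because any $n$ of the matrices can be prescribed freely. So there are tuples with all these determinants nonzero and all $A_h$ arbitrarily close to the identity. Take such a tuple within operator distance $2/J$ of the identity, and put

$$\varphi(y)=\frac1J\sum_{h=1}^J\varphi_0(A_hy).$$

Fix a point $x$ in each of the finitely many regions formed by the hyperplanes $a_i^Ty=0$. If the $A_h$ are close enough to the identity, all $A_hx$ lie in the region of $x$. Then $x$ is regular for $\varphi$ and

$$\nabla\varphi(x)=J^{-1}\sum_hA_h^T\nabla\varphi_0(x)=\nabla\varphi_0(x).$$

Hence $D(\varphi_0)\subset D(\varphi)$.

Now let $x\ne0$ be arbitrary, and let $\Gamma_0$ be the mapping (2.1) for $\varphi_0$. An element of $\Gamma(x)$ has the form $J^{-1}\sum_hA_h^Tu_h$, where $u_h\in\Gamma_0(A_hx)$ and $|u_h|\le\sigma$. By the determinant condition, $A_hx$ is regular for $\varphi_0$ for all but at most $n-1$ indices $h$. For the regular ones, $u_h\in D(\varphi_0)$.

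Replace every $A_h$ by the identity, and then replace the exceptional $u_h$ by points of $D(\varphi_0)$. The result lies in $D(\varphi_0)$, and the total displacement is at most $2\sigma/J+2(n-1)\sigma/J$. ■

The second lemma uses the standard moment method for variables with limited independence. Put

$$H(s)=\max_{|\theta|\le1}\,(\theta s-\theta^2/2)\ge 0 .$$

Then

$$-ss'\le H(s)+H(s')\quad\text{for } s,s'\le1. \tag{4.1}$$

Indeed, by symmetry only the case $s'<0<s$ needs checking. There $H(s)=s^2/2$, and $\theta=-s$ gives $H(s')\ge-ss'-s^2/2$.

**Lemma 4.2.** *Let $r\ge2$ be even. Let $(X_i)$ be finitely many random variables, each uniform on a set of $q$ elements, such that any $r$ or fewer of them are independent. For a $2^r$-density $\alpha$, put $g_i(b)=1-\mathbb{E}[\alpha\mid X_i=b]$. Then*

$$\frac1q\sum_{i,b}H(g_i(b))\le5r .$$

*Proof.* Let $\theta_i(b)$ attain the maximum defining $H(g_i(b))$. Put

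$$v=\frac1q\sum_{i,b}\theta_i(b)^2,\qquad Z=\sum_i\big(\mathbb{E}\theta_i(X_i)-\theta_i(X_i)\big).$$

The quantity to be estimated equals $\mathbb{E}[\alpha Z]-v/2$. By (2.4), it is at most $2\|Z\|_r-v/2$.

Since $r$ is even, $\|Z\|_r$ is unchanged if the $X_i$ are made mutually independent, and we assume this from now on. The summands of $Z$ have mean zero and absolute value at most 2, and their variances sum to at most $v$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\mathbb{E}e^{\pm Z/4}\le e^{v/16}$. Therefore

$$\mathbb{E}e^{(|Z|-v/4)/4}\le2 .$$

As $s_+^r\le(4r/e)^re^{s/4}$ for all real $s$, it follows that $\|Z\|_r\le v/4+2^{1/r}\cdot4r/e$. Thus $2\|Z\|_r-v/2\le8\sqrt2\,r/e\le5r$. ■

The construction below encodes graphs of low-degree polynomials over a finite field. This family is familiar from Andreev's monotone function, see [1], and from the designs of Nisan and Wigderson [18].

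**Theorem 4.2.** (i) *For every function (1.1), there is a polytope $Q\supset D$ with $\operatorname{xc}(Q)=O(n)$ that is contained in a translate of $2\sqrt n\,D$.*

(ii) *There is an absolute constant $C$ with the following property. For every sufficiently large $n$ and every $\rho\ge1$, there is a function (1.1) on $\mathbb{R}^n$ with $m\le n^C$ such that every set $Q\supset D$ contained in a translate of $\rho R$ satisfies*

$$\operatorname{xc}(Q)+1\ge\frac{2^{\kappa}}{n},\qquad \kappa=\frac1{40}\Big(\frac{\sqrt n}{\rho\log n}\Big)^{1/2}.$$

*Proof.* Part (i) follows from Proposition 2.4 and the central symmetry of $D$.

In part (ii), we may assume that $\kappa\ge2$ and that $N=\operatorname{xc}(Q)+1$ is finite. Let $r$ be the largest even integer not exceeding $\kappa$, and let $q$ be a prime in $[\sqrt n/4,\sqrt n/2]$. Then

$$800\,\rho r^2\log q\le q,\qquad 1+r+q^2\le n. \tag{4.2}$$

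*Step 1: the function.* Identify the field $\mathbb{F}_q$ with $\{0,\dots,q-1\}$. For $i\in\mathbb{F}_q$, let $v_i$ be the integer vector $(1,i,\dots,i^{r-1})$ reduced modulo $q$. For $p\in\mathbb{F}_q^r$, the integer $v_i^Tp$ lies in $[0,rq^2)$; denote its residue by $p(i)$. For uniform $p$, any $r$ of the values $p(i)$ are independent and uniform, by polynomial interpolation.

We use variables $t\in\mathbb{R}$, $x\in\mathbb{R}^r$ and $z=(z_{i,b})_{i,b\in\mathbb{F}_q}$. The remaining coordinates of $\mathbb{R}^n$ do not enter $\varphi_0$. Put $M=rq^3$ and

$$\psi(s,t)=(s+t/4)_+-(s-t/4)_+,$$

$$\varphi_0(t,x,z)=\frac1M\sum_{i\in\mathbb{F}_q}\ \sum_{j=0}^{rq^2-1}\ \sum_{l=1}^M\psi\big(z_{i,\,j\bmod q}+l(v_i^Tx-jt),\ t\big).$$

Away from the kinks, $\partial\psi/\partial s$ equals $\operatorname{sign}t$ if $|s|<|t|/4$, and 0 otherwise. In particular, $\nabla_z\varphi_0$ is an odd function, and it vanishes at regular points with $t=0$.

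For $w:\mathbb{F}_q\to\mathbb{F}_q$, let $\chi_w\in\mathbb{R}^n$ have entries 1 at the coordinates $z_{i,w(i)}$ and 0 elsewhere. The point $(1,p,0)$ is regular, and only the terms with $j=v_i^Tp$ contribute to $\nabla_z\varphi_0$ there. Hence $c_p=\nabla\varphi_0(1,p,0)$ satisfies

$$c_p^T\chi_w=\operatorname{agr}(w,p):=\operatorname{card}\{i\mid w(i)=p(i)\}. \tag{4.3}$$

*Step 2: $D(\varphi_0)$ is thin in most directions $\chi_w$.* Consider a regular point $(1,x,z)$. Call a pair $(i,j)$ close if $|v_i^Tx-j|<1/2$. Each $i$ belongs to at most one close pair.

A close pair contributes a number in $[0,1]$ to the derivative with respect to $z_{i,\,j\bmod q}$. Any other pair contributes a number in $[0,1/M]$, because its $M$ values of $s$ are at least $1/2$ apart. There are $M$ pairs in all, so

$$0\le\nabla\varphi_0(1,x,z)^T\chi_w\le1+\operatorname{card}\{(i,j)\text{ close}\mid j\equiv w(i)\ (\mathrm{mod}\ q)\}. \tag{4.4}$$

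The gradient is locally constant, so we may assume that $x$ avoids the hyperplanes $v_i^Tx=j-1/2$, $0\le j\le rq^2$. These hyperplanes divide $\mathbb{R}^r$ into at most $(rq^3+q+1)^r\le q^{5r}$ regions. On each region the set of close pairs is constant.

Put $B=\lceil5r\log q\rceil+3$. For a fixed region and uniform $w$, the probability that the cardinality in (4.4) is at least $B$ does not exceed

$$\binom qBq^{-B}\le\frac1{B!}\le2^{1-B}\le\frac{q^{-5r}}4 .$$

Sum over the regions, and use oddness for points with $t<0$. It follows that at least three quarters of all $w$ satisfy

$$|u^T\chi_w|\le B\quad\text{for all }u\in D(\varphi_0).$$

Call these $w$ good.

*Step 3: inequalities valid on $Q$.* The number of terms of $\varphi_0$ and the sum $\sigma$ of the lengths of its vectors are bounded by fixed powers of $n$. Apply Lemma 4.1 with $J=n+\lceil2n\sigma\sqrt q\,\rceil$. The resulting function $\varphi$ has at most $n^C$ terms. Since $|\chi_w|=\sqrt q$, good $w$ satisfy

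$$|u^T\chi_w|\le B+1\le10r\log q\quad\text{for all }u\in R(\varphi).$$

Let $Q$ be as in (ii), and put $\Lambda=20\rho r\log q$. For good $w$, the values $u^T\chi_w$, $u\in Q$, lie in an interval of length $\Lambda$. This interval contains a nonpositive number, because $\nabla\varphi_0(-1,-p,0)\in D(\varphi_0)\subset Q$. Hence $u^T\chi_w\le\Lambda$ on $Q$.

*Step 4: the lower bound.* Put $\ell_w(u)=\Lambda-u^T\chi_w$ for good $w$, and $\ell_w=0$ otherwise. Proposition 2.1 applies to $S(w,p)=\ell_w(c_p)$, and $S\le\Lambda$ by (4.3).

Take $T=1-\operatorname{agr}(w,p)\le1$. For fixed $w$, pairwise independence of the $p(i)$ shows that $T$ has mean 0 and variance $1-1/q$. Since $S=\Lambda-1+T$ for good $w$,

$$\mathbb{E}[ST]\ge\tfrac34(1-1/q)\ge\tfrac12 .$$

Let $\alpha(w)$ and $\beta(p)$ be $2^r$-densities, and put

$$g_i(b)=1-\mathbb{E}[\alpha\mid w(i)=b],\qquad g_i'(b)=1-\mathbb{E}[\beta\mid p(i)=b].$$

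These numbers are at most 1, and for each $i$ their sums over $b$ vanish. By (4.1) and Lemma 4.2,

$$\mathbb{E}[\alpha\beta T]=1-\frac1{q^2}\sum_{i,b}(1-g_i(b))(1-g_i'(b))
=-\frac1{q^2}\sum_{i,b}g_i(b)g_i'(b)\le\frac{10r}{q}.$$

Lemma 2.1 gives

$$\tfrac12\le\Lambda\,(10r/q+N2^{-r}).$$

By (4.2), $10r\Lambda/q\le1/4$. Since $r\ge2$ and $r>\kappa-2$, we conclude that

$$N\ge\frac{2^r}{4\Lambda}\ge\frac{10r\,2^r}{q}\ge\frac{2^\kappa}{n}.\qquad ■$$

For $\rho=n^{1/2-\epsilon}$ and large $n$, part (ii) gives $\operatorname{xc}(Q)\ge2^{n^{\epsilon/3}}$. If a factor $\rho(n)$ can be guaranteed for all functions (1.1) with size polynomial in $m+n$, then $\kappa=O(\log n)$, that is,

$$\rho(n)=\Omega(\sqrt n/\log^3n).$$

Thus the exponent $1/2$ in part (i) is best possible. The same conclusion holds for outer estimates of $R$, since $R$ is centrally symmetric and contains $D$.

## 5. Concluding Remarks

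The functions (1.1) belong to the class [10, (5.5)], with a linear outer function and two linear pieces in each maximum. The lower bounds therefore hold for that class and for every larger one. These functions are also the bias-free ReLU networks with one hidden layer, so the theorems apply to the Clarke generalized gradients of such networks at the origin.

The bounds concern a single linear system that describes all accepted vectors $c$. The system may depend on $\varphi$ in an arbitrary way and may have arbitrary real coefficients. They are not bounds on running time, and we have not treated semidefinite descriptions.

Two questions remain open. The exponent $1/12$ given by Theorem 3.1 is not claimed to be optimal. Also, Theorem 4.2 (ii) assumes $Q\supset D$, and we do not know whether a polynomial dilation factor is still unavoidable for (1.1) when only $Q\supset F$ is required. A related question for convex support functions is studied in [13].
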